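# LIMITS OF NORM-INDEPENDENT HEURISTICS FOR TWO GEOMETRIC MAXIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Given $n$ points in $\mathbb R^d$, we seek one matching, or one tour, which is long in every norm at once. For uniform random points in a square, the heuristics of Dyer, Frieze and McDiarmid do this with ratio tending to 1. We show that, for arbitrary points, the best ratio which can be guaranteed as $n\to\infty$ is exactly $5/6$ in the plane, and exactly $(d+1)/(2d)$ for odd $d$. For fixed $d$ and $\varepsilon>0$, a linear-time partitioning heuristic comes within $\varepsilon$ of these values. The planar result rests on a sharp inequality for the perimeter of inscribed parallelograms.

heuristics * partitioning * simultaneous approximation

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a list of points of $\mathbb R^d$, not all equal, and let $\nu$ be a norm. For a perfect matching $M$ of $X$ (with $n$ even), write

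$$L_\nu(M)=\sum_{(i,j)\in M}\nu(x_i-x_j), \tag{1.1}$$

and let $M_\nu$ maximize this length. The *simultaneous ratio* of $M$ is

$$\rho(M)=\inf_\nu L_\nu(M)/L_\nu(M_\nu), \tag{1.2}$$

the infimum being over all norms. For a tour $T$ we define $L_\nu(T)$, $T_\nu$ and $\rho(T)$ in the same way. By continuity, a guarantee for all norms also holds for all seminorms.

Much is known when the norm is given in advance. Serdyukov [10] and Barvinok [2] gave approximation schemes for the maximum tour in fixed dimension, and Barvinok et al. [3] solved the problem exactly in polynomial time for each fixed polyhedral norm. In the rectilinear plane, a maximum matching is obtained by pairing opposite quadrants about the coordinate medians [7,11]. In the Euclidean plane, a partition into six sectors gives ratio $\sqrt3/2$ [7].

The partitioning heuristics of Dyer, Frieze and McDiarmid [6] have a further property. They pair cells which are opposite with respect to the centre of the square, and never evaluate a distance. The authors remark that their results extend to every norm, and to centrally symmetric distributions with rapidly decaying tails. Thus, under symmetry, *the same output* is asymptotically optimal whichever norm is used to measure it.

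Here we determine how much of this survives without symmetry. Let

$$c_d=\liminf_{n\to\infty}\ \inf_X\ \max_M\rho(M),$$

where $n$ is even, and let $c'_d$ be the corresponding constant for tours. We will show that

$$c_2=c_2'=\frac56,\qquad c_d=c_d'=\frac{d+1}{2d}\quad(d\text{ odd}). \tag{1.3}$$

For even $d\ge4$ we show only that both constants lie between $(d+1)/(2d)$ and $d/(2d-2)$. The upper bounds apply regardless of running time, and can be approached by random samples from bounded densities. The lower bounds come from a linear-time heuristic. We also show that, for uniform points in a planar convex body, the ratio can tend to 1 only if the body is centrally symmetric.

A random tour gives ratio $1/2$ in expectation for each norm, and we know of no better simultaneous bound in the literature. Simultaneous guarantees have been studied for maximum tours with two given weight functions [4], and for problems in which the norm aggregates a vector of costs [1]. The lower bound $(d+1)/(2d)$ follows fairly quickly from a theorem of Grünbaum [8], but this gives only $3/4$ in the plane. Most of our work goes into the planar constant, for which we prove that every centrally symmetric convex polygon in a normed plane contains a concentric parallelogram with at least $5/6$ of its perimeter. We have not found this inequality elsewhere.

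## 2. Maximum matching

Put $\gamma_2=5/6$, and $\gamma_d=(d+1)/(2d)$ for $d\ne2$. Since $\gamma_d$ decreases with $d$, we may assume that $X$ affinely spans $\mathbb R^d$. For a doubly stochastic matrix $P$, let

$$L_\nu(P)=\sum_{i,j}P_{ij}\,\nu(x_i-x_j),\qquad A_\nu(X)=\max_P L_\nu(P).$$

Then $A_\nu(X)$ is an upper bound on both $2L_\nu(M_\nu)$ and $L_\nu(T_\nu)$.

Call a norm *normalized* if its maximum on $[-1,1]^d$ is 1. Fix an integer $k\ge4d$. By compactness, there is a finite list $\mathcal N$ of polyhedral norms such that every normalized norm differs from some member of $\mathcal N$ by at most $1/k$ on $[-2k,2k]^d$. This list depends only on $d$ and $k$.

**Matching Heuristic**

*Step A:* Move the origin to the centroid of $X$. For $j=1,\dots,d$, choose a linear function $\lambda_j$ which vanishes at $y_1,\dots,y_{j-1}$ and has $\sum_i|\lambda_j(x_i)|=n$, and set
$$y_j=n^{-1}\sum_i\operatorname{sgn}(\lambda_j(x_i))\,x_i.$$
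Use $\lambda_1,\dots,\lambda_d$ as coordinates from now on. (This device is as in [5].)

*Step B:* Call $x_i$ *far* if $\|x_i\|_\infty>k$, and *central* if $\|x_i\|_\infty\le2d$. Match each far point with a different central point. Let $X_1$ be the list of unmatched points.

*Step C:* Divide $[-k,k]^d$ into cubical cells of side $1/k$. Let cell $p$ have centre $w_p$ and contain $n_p$ points of $X_1$. Let $X_2$ be obtained by moving these points to their cell centres. Find a symmetric nonnegative matrix $(q_{pr})$, with row sums $n_p$, such that

$$\sum_{p,r}q_{pr}\,\nu(w_p-w_r)\ge\gamma_dA_\nu(X_2)\qquad(\nu\in\mathcal N). \tag{2.1}$$

*Step D:* Form $\lfloor q_{pr}\rfloor$ pairs between cells $p$ and $r$ for $p<r$, and $\lfloor q_{pp}/2\rfloor$ pairs within cell $p$. Match the remaining points arbitrarily.

After Step A we have $\sum_i\|x_i\|_\infty\le dn$. Hence at most $dn/k\le n/4$ points are far and at least $n/2$ are central, so Step B is possible. We show below that (2.1) is feasible. Both the evaluation of $A_\nu(X_2)$ and the solution of (2.1) are linear programs whose size is independent of $n$. For fixed $d$ and $k$, the heuristic therefore takes $O(n)$ arithmetic operations.

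## 3. Analysis of the matching heuristic

We need the following lemma, whose proof occupies Section 4. Write $\operatorname{per}_N Z$ for the perimeter of a polygon $Z$ measured in a seminorm $N$.

**Lemma 3.1.** *Let $Z=-Z$ be a convex polygon and $N$ a seminorm on the plane. There are $f,g\in Z$ such that*

$$2N(f+g)+2N(f-g)\ge\tfrac56\operatorname{per}_NZ.$$

The left side is the perimeter of the (possibly degenerate) parallelogram with vertices $\pm f,\pm g$.

We will also use the dual of the assignment problem, in its symmetric form

$$A_\nu(X)=\min\Big\{2\sum_i u_i:\ u_i+u_j\ge\nu(x_i-x_j)\text{ for all }i,j\Big\}. \tag{3.1}$$

**Lemma 3.2.** *For every finite list $X$ in $\mathbb R^d$, there is a symmetric doubly stochastic $P$ such that $L_\nu(P)\ge\gamma_dA_\nu(X)$ for every norm $\nu$.*

**Proof.** By continuity it suffices to consider polyhedral norms. We will find a quantity $U_\nu$, concave as a function of $\nu$, such that

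$$\gamma_dU_\nu\le A_\nu\le U_\nu. \tag{3.2}$$

This is enough. Indeed, for any convex combination $\nu=\sum_j t_j\nu_j$,

$$\max_P\sum_jt_j\big(L_{\nu_j}(P)-\gamma_dA_{\nu_j}\big)\ge\gamma_d\Big(U_\nu-\sum_jt_jU_{\nu_j}\Big)\ge0.$$

By the minimax theorem, one $P$ serves for any finite family of norms. By compactness, one $P$ serves for all norms, and we may average it with its transpose.

For $d\ne2$, take $U_\nu=2\min_x\sum_i\nu(x_i-x)$. This is concave in $\nu$, and the right inequality in (3.2) is the triangle inequality. For the left one, let $u$ be optimal in (3.1). The balls with centres $x_i$ and radii $u_i$ meet pairwise. Grünbaum's theorem [8] states that pairwise intersecting closed balls in a $d$-dimensional normed space have a common point once their radii are multiplied by $2d/(d+1)$. Such a point shows that $U_\nu\le A_\nu/\gamma_d$.

For $d=2$, define the seminorm

$$N(a)=\min_t\sum_i|a\cdot x_i-t|.$$

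The dual unit ball $Z$ of $\nu$ is a symmetric polygon, and hence a sum of segments $[-a_j,a_j]$. Thus $\nu(x)=\sum_j|a_j\cdot x|$. Take

$$U_\nu=2\sum_jN(a_j)=\tfrac12\operatorname{per}_NZ.$$

This is additive and positively homogeneous in $\nu$. The triangle inequality, applied to each $a_j$ separately, gives $A_\nu\le U_\nu$.

Now take $f,g$ from Lemma 3.1, and put $a=(f+g)/2$, $a'=(f-g)/2$. Then

$$\nu(x)\ge\max(|f\cdot x|,|g\cdot x|)=|a\cdot x|+|a'\cdot x|.$$

We use the quadrant matching of [7,11]. If $n$ is even, split $X$ into lower and upper halves according to $a\cdot x$, and again according to $a'\cdot x$, breaking ties arbitrarily. Opposite classes among the resulting four have equal sizes, so we may match them. Each pair straddles both medians, and so

$$A_\nu\ge2N(a)+2N(a')\ge\tfrac56U_\nu.$$

If $n$ is odd, apply this construction to two copies of each point and give each pair half weight. $\square$

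Applying Lemma 3.2 to $X_2$, and summing $P$ over cells, shows that (2.1) is feasible.

We now estimate the rounding errors. Let $\nu$ be any normalized norm. Moving the points of $X_1$ to their cell centres changes each edge length by at most $1/k$. So does replacing $\nu$ by a suitable member of $\mathcal N$. Hence the pairs $M_1$ formed in Step D satisfy

$$2L_\nu(M_1)\ge\gamma_dA_\nu(X_1)-4n/k-O(1). \tag{3.3}$$

Here, and in (3.5), the implied constant depends only on $d$ and $k$.

Let there be $F$ far points, and let $D$ be the sum of their $\nu$-norms. The pairs of Step B have total length at least $D-2dF$. To bound the effect of these points on the optimum, let $u$ be optimal in (3.1) for $X_1$. Since $|X_1|\ge n/2$, the mean of $\nu(x_j)$ over $X_1$ is at most $2d$. The same holds for the mean of $u_j$, because $(\nu(x_j))$ is feasible in (3.1). Averaging

$$\nu(x_i)\le u_i+u_j+\nu(x_j)$$

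over $j$ gives $\nu(x_i)\le u_i+4d$ on $X_1$. We may therefore extend $u$ feasibly to $X$ by putting $u_i=\nu(x_i)+4d$ outside $X_1$. It follows that

$$A_\nu(X)\le A_\nu(X_1)+2D+20dF. \tag{3.4}$$

As $F\le dn/k$, the heuristic matching $M_H$ satisfies

$$2L_\nu(M_H)\ge\gamma_dA_\nu(X)-(24d^2+4)n/k-O(1). \tag{3.5}$$

Finally we bound $A_\nu(X)$ from below. As $\nu$ is normalized, there is a vector $a$ with $\|a\|_1=1$ and $|a\cdot x|\le\nu(x)$ for all $x$. The vector $y_j$ of Step A has $j$th coordinate 1, later coordinates 0, and earlier coordinates in $[-1,1]$. By induction on $j$, $|a_j|\le2^{j-1}\max_l|a\cdot y_l|$, so this maximum is at least $2^{-d}$. Taking $P_{ij}=1/n$, and recalling that the centroid is the origin, we obtain

$$A_\nu(X)\ge\sum_i\nu(x_i)\ge\sum_i|a\cdot x_i|\ge n\max_l|a\cdot y_l|\ge2^{-d}n. \tag{3.6}$$

Choosing $k$ large in (3.5) now gives

**Theorem 3.3.** *Fix $d$ and $\varepsilon>0$. For all sufficiently large even $n$ and every $X$, a matching with $\rho(M_H)\ge\gamma_d-\varepsilon$ can be found in $O(n)$ arithmetic operations.*

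## 4. Inscribed parallelograms

We now prove Lemma 3.1. For a bounded random variable $Y\ge0$, let $\tau(Y)$ be the mean of the upper half of its distribution. If $\theta$ is a median of $Y$, then

$$\tau(Y)=\int_0^\infty\min\{1,2\Pr(Y>r)\}\,dr=\theta+2E(Y-\theta)_+. \tag{4.1}$$

By the Cauchy–Schwarz inequality, $\tau(Y)^2\le2EY^2$. If $Y\le1$, then both $Y^2-\theta^2$ and $Y^2(Y^2-\theta^2)$ are at most $(1+\theta)(Y-\theta)_+$. Hence

$$\max\{EY^2-\theta^2,\ EY^4-\theta^2EY^2\}\le\tfrac12(1+\theta)(\tau(Y)-\theta). \tag{4.2}$$

We first record a numerical consequence of this. Put

$$R(z)=34-78z+36z^2.$$

**Lemma 4.1.** *Suppose that $0\le Y\le1$, $\tau(Y)<5/6$ and $e=EY^2\ge1/4$. Let $z=1/(2e)-1$ and $W=EY^4/e^2-1$. Then*

$$(15W+1)R(z)<(17+24z)^2.$$

**Proof.** We have $0\le\theta<5/6$. The two parts of (4.2) give

$$\Delta:=(1+z)(5-\theta+6\theta^2)-6\ge0, \tag{4.3}$$

$$15W+1<V:=5(5-\theta)(1+z)^2-30\theta^2z(1+z)-14. \tag{4.4}$$

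From (4.3) and $e\ge1/4$ we get $-7/25\le z\le1$. In particular $17+24z>0$. As $W\ge0$, we may assume that $R(z)>0$, and it suffices to show that

$$Q:=(17+24z)^2-VR(z)\ge0.$$

Write $\theta=\frac12-\delta$. Then (4.3) and (4.4) become

$$5\delta-6\delta^2\le6z/(1+z), \tag{4.5}$$

$$V=\tfrac{17}2+\tfrac{75}2z+45z^2+5\delta(1+z)(1+2z)-5z\Delta. \tag{4.6}$$

Direct expansion also shows that

$$V\le\tfrac{17}2+\tfrac{87}2z+Cz^2\quad\text{implies}\quad Q\ge z^2\big(3663-1566z-CR(z)\big). \tag{4.7}$$

(i) Suppose $1/5\le z\le1$. Then $V$ is at most its value $11+50z+25z^2$ at $\theta=0$. Hence

$$Q\ge-85-26z+3230z^2+150z^3-900z^4\ge2330z^2-26z-85>0.$$

(ii) Suppose $0\le z<1/5$. By (4.3), $\theta>1/6$, so $\delta<1/3$. If $\delta>0$, then (4.5) gives first $\delta\le2z$ and then $5\delta\le6z+24z^2$. The last inequality also holds if $\delta\le0$. By (4.6),

$$V\le\tfrac{17}2+\tfrac{87}2z+(87+84z+48z^2)z^2.$$

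We may take $C=106$ in (4.7), obtaining $Q\ge z^2(59+6702z-3816z^2)\ge0$.

(iii) Suppose $-7/25\le z<0$. The values of $\theta\in[0,5/6]$ allowed by (4.3) form an interval $[\theta_0,5/6]$, where $\theta_0>1/2$ and $\Delta=0$ at $\theta_0$. Since $V$ is now convex in $\theta$, we need only check the endpoints.

At $\theta=5/6$ we have $6V=41+125z$, and

$$6Q=340+3844z+11730z^2-4500z^3>0,$$

because $z<0$ and $3844^2<4\cdot340\cdot11730$.

At $\theta_0$ we have $\delta<0$ and equality in (4.5). Thus

$$5|\delta|+6\delta^2=6|z|+\frac{6z^2}{1+z}\le6|z|+\tfrac{25}3z^2,$$

which implies $|\delta|\le\frac65|z|$. Hence

$$5\delta=6z-\frac{6z^2}{1+z}+6\delta^2\le6z+3z^2,$$

and (4.6) gives

$$V\le\tfrac{17}2+\tfrac{87}2z+(66+21z+6z^2)z^2.$$

We may take $C=66$ in (4.7), obtaining $Q\ge z^2(1419+3582z-2376z^2)$. The last factor is concave, and positive at $z=0$ and $z=-7/25$. $\square$

Let the vertices of $Z$, in cyclic order, be $f_1,\dots,f_m,-f_1,\dots,-f_m$. For a linear function $b$, put $\|b\|=\max_Z b$. Given a probability vector $\varphi=(\varphi_1,\dots,\varphi_m)$, we regard $b$ as the random variable taking the value $b(f_s)$ with probability $\varphi_s$.

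**Lemma 4.2.** *There is a probability vector $\varphi$ such that $\tau(|b|)\ge\frac56\|b\|$ for every linear function $b$.*

**Proof.** We choose $\varphi$ by Nash's fixed-point argument [9]. Let

$$\sigma_s(\varphi)=\min\{\tau(|b|):\ b(f_s)=\|b\|=1\},\qquad c=\sum_s\varphi_s\sigma_s,\qquad g_s=(c-\sigma_s)_+.$$

These are continuous in $\varphi$, so the map $\varphi_s\mapsto(\varphi_s+g_s)/(1+\sum_tg_t)$ has a fixed point. There $g_s=\varphi_s\sum_tg_t$. Some $s$ in the support $S$ of $\varphi$ has $g_s=0$, so all the $g_s$ vanish. Thus $\sigma_s\ge c$ for all $s$, with equality on $S$. In other words,

$$\tau(|b|)\ge c\|b\|\quad\text{for all }b, \tag{4.8}$$

and for each $s\in S$ there is a linear function $b_s$ with

$$b_s(f_s)=\|b_s\|=1,\qquad\tau(|b_s|)=c.$$

Suppose that $c<5/6$. Then $|S|\ge2$. Let $e_s,z_s,W_s$ be the quantities defined in Lemma 4.1 for $Y=|b_s|$. We will obtain a contradiction by counting dimensions, in the spirit of Welch's bounds [12].

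Let $H_1$ and $H_2$ be the subspaces of $L^2(S,\varphi)$ given by the linear and the quadratic forms on the plane. Then $\dim H_1=2$ and $\dim H_2\le3$. Let $\kappa_j$ be the sum of the squares of an orthonormal basis of $H_j$. We have $E\kappa_j=\dim H_j$ and

$$\kappa_j(s)=\max_{0\ne y\in H_j}\frac{y(s)^2}{Ey^2}=\max_{y\in H_j}\big(2y(s)-Ey^2\big). \tag{4.9}$$

Consider first $H_1$. Write $\kappa_1=2(1+\zeta)$, so that $E\zeta=0$. Taking $y=b_s$ in the first maximum gives $\zeta_s\ge z_s$. Hence $e_s\ge1/2$ for some $s$. On the other hand, (4.2) gives

$$e_s\le\max_{0\le\theta\le c}\big\{\theta^2+\tfrac12(1+\theta)(c-\theta)\big\}=\max(c/2,\,c^2).$$

Thus $c^2\ge1/2$. By (4.8), $Eb^2\ge\frac12\tau(|b|)^2\ge\frac14\|b\|^2$ for every $b$, so $\kappa_1\le4$. We have shown that

$$e_s\ge\tfrac14,\qquad z_s\le\zeta_s\le1\qquad(s\in S). \tag{4.10}$$

Now consider $H_2$. Let $\pi=1+\xi$ be the orthogonal projection of the constant 1 onto $H_2$. Then $E\pi^2\le1$, and $E\xi y=0$ for all $y\in H_2$. Both $1+\xi$ and $1+\zeta$ belong to $H_2$. Therefore the function

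$$G=\kappa_2-3+14\,\xi(1+\xi)-12\,\xi(1+\zeta)+\tfrac{18}5\zeta$$

has $EG\le0$. We show that it is positive at every point of $S$.

Fix $s\in S$. The function $y_s=b_s^2/e_s$ lies in $H_2$ and satisfies

$$Ey_s=E\pi y_s=1,\qquad Ey_s^2=1+W_s,\qquad y_s(s)=2+2z_s.$$

For real $h$, put $y=hy_s+(\pi_s-h)\pi$. Then

$$Ey^2\le h^2(1+W_s)+2h(\pi_s-h)+(\pi_s-h)^2=h^2W_s+\pi_s^2.$$

Use this $y$ in the second maximum of (4.9). From now on all quantities are evaluated at $s$, and we drop the subscript. We obtain

$$\kappa_2\ge(1+\xi)^2+2h(1+2z-\xi)-h^2W.$$

Substituting in $G$ and completing the square in $\xi$ gives

$$15G\ge(15\xi+2-6\zeta-h)^2+2h(17+30z-6\zeta)-h^2(15W+1)-R(\zeta).$$

We discard the first square and choose $h$ to maximize the rest, so that

$$15G\ge\frac{(17+30z-6\zeta)^2}{15W+1}-R(\zeta). \tag{4.11}$$

As $W\ge0$, the right side is a concave function of $\zeta$. It is positive at $\zeta=z$ by Lemma 4.1, and at $\zeta=1$ since $R(1)=-8$. By (4.10), $G>0$ throughout $S$, which is the required contradiction. $\square$

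**Proof of Lemma 3.1.** Take $\varphi$ from Lemma 4.2, and divide a circle of length 1 into consecutive arcs of lengths $\varphi_1,\dots,\varphi_m$. Choose a pair of antipodal points uniformly at random, and let $f,g$ be the vertices whose arcs contain them.

For any $b$ and $r\ge0$, the indices $s$ with $|b(f_s)|>r$ are cyclically consecutive, since $Z$ is convex and symmetric. An arc of length $p$ contains at least one of the two random points with probability $\min(1,2p)$. Hence, by (4.1),

$$E\max(|b(f)|,|b(g)|)=\tau(|b|)\ge\tfrac56\|b\|.$$

If $N=|b|$, the parallelogram has perimeter $4\max(|b(f)|,|b(g)|)$, while $\operatorname{per}_NZ=4\|b\|$. Thus the inequality of the lemma holds in expectation for such $N$. It then holds in expectation for finite sums of these seminorms and for their limits, which include all seminorms on the plane. Some pair $f,g$ therefore satisfies it. $\square$

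The constant is best possible. Let $Z$ be a regular hexagon with unit vectors $\pm f_1,\pm f_2,\pm f_3$ as vertices, and let $N(x)=\sum_s|f_s\cdot x|$. Then $\operatorname{per}_NZ=12$. The perimeter of the parallelogram is convex in $f$ and in $g$, so it is greatest when both are vertices, and there it is at most 10.

## 5. Maximum tour

For tours we retain Steps A to C. For each pair of cells $p\le r$, we string the pairs formed between them in Step D into one path which alternates between the two cells. Similarly, we string the pairs of Step B into one path which alternates between far and central points. We then join these paths and the leftover points in any order, to give a tour $T_H$.

The number of paths and leftover points is bounded in terms of $d$ and $k$. So the paths through $X_1$ have total length at least the right side of (3.3), with a different implied constant. Every edge at a far point leads to a central point, with at most one exception, and the exceptional edge leads to a point which is not far. These edges thus have total length at least $2D-4dF-k$. Hence (3.5) holds with $L_\nu(T_H)$ on the left, and (3.6) yields

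**Theorem 5.1.** *Fix $d$ and $\varepsilon>0$. For all sufficiently large $n$ and every $X$, a tour with $\rho(T_H)\ge\gamma_d-\varepsilon$ can be found in $O(n)$ arithmetic operations.*

## 6. Examples

In the plane, place $n/4$ points at each vertex $v_1,v_2,v_3$ of a triangle, and $n/4$ at its centroid $o$. Let $\beta_1,\beta_2,\beta_3$ be the linear parts of the barycentric coordinates, and consider the seminorms $\nu_j=|\beta_j|$. Matching $v_j$ with a second vertex, and $o$ with the third, gives $\nu_j$-length $\frac n4(1+\frac13)=n/3$. The three optima therefore sum to at least $n$.

Now let $\nu=\nu_1+\nu_2+\nu_3$. Distinct vertices are at $\nu$-distance 2, and each is at distance $4/3$ from $o$. Taking $u=1$ at the vertices and $u=1/3$ at $o$ in (3.1), we find that every matching $M$ has

$$L_{\nu_1}(M)+L_{\nu_2}(M)+L_{\nu_3}(M)\le\frac n4\Big(3+\frac13\Big)=\frac{5n}6.$$

Thus $\rho(M)\le5/6$.

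For odd $d$, place $n/(d+1)$ points at each vertex $v_0,\dots,v_d$ of a simplex, and define the $\beta_i$ as before. For each perfect matching $J$ of $\{0,\dots,d\}$, let

$$\nu_J=\max_{(i,j)\in J}|\beta_i-\beta_j|.$$

For $i\ne j$, the distance $\nu_J(v_i-v_j)$ is 2 if $(i,j)\in J$, and 1 otherwise. Each $\nu_J$ therefore admits a matching of length $n$. But a given pair belongs to a uniformly random $J$ with probability $1/d$. So any fixed matching has average $\nu_J$-length at most $\frac n2(1+1/d)$, and $\rho(M)\le(d+1)/(2d)$. For even $d\ge4$ we use this example in a hyperplane.

In both examples the bounds double for tours, up to $O(1)$, since the good matchings can be strung into alternating paths as in Section 5. Together with Theorems 3.3 and 5.1, this proves

**Theorem 6.1.** *We have $c_2=c_2'=5/6$, and $c_d=c_d'=(d+1)/(2d)$ for odd $d$. For even $d\ge4$, both constants lie in the interval $[(d+1)/(2d),\ d/(2d-2)]$.*

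Randomness of the input does not help. Replace each cluster by the uniform distribution on a ball of radius $\eta$, choose among the balls with equal probabilities, and add $\eta$ times the Euclidean norm to each seminorm. By the strong law of large numbers, the bounds above almost surely change by only $O(\eta n)+o(n)$. In the plane, therefore, a bounded density and just three norms rule out any given ratio above $5/6$.

Finally, let the points be sampled independently and uniformly from a planar convex body $K$. Almost surely their empirical distribution converges weakly to the uniform one. Fix such a sample, and suppose that along a subsequence there are matchings or tours with $\rho\to1$. Along a further subsequence, a uniformly chosen and randomly oriented edge converges in distribution to a pair $(x,y)$ with both marginals uniform on $K$.

Let the line $a\cdot x=t$ halve the area of $K$. For the seminorm $|a\cdot x|$, comparison with a solution which alternates between the lower and upper halves of the sample gives

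$$E|a\cdot(x-y)|\ge E|a\cdot x-t|+E|a\cdot y-t|.$$

So, almost surely, $x$ and $y$ are not strictly on the same side of this line.

There is one halving line in each direction, and any two cross in $K$. Indeed, opposite quadrants contain equal areas of $K$, and none of these areas is zero because the interior of $K$ is connected. If three halving lines bounded a triangle, then $x$ would lie inside it with positive probability. But $y$ would then lie in all three closed outer half-planes, which have no common point. Hence all halving lines pass through one point. Opposite sectors at that point have equal areas, so $K$ is symmetric about it. Thus we have

**Theorem 6.2.** *If a planar convex body $K$ is not centrally symmetric then, for independent uniform points in $K$, almost surely $\limsup_n\max_M\rho(M)<1$ and $\limsup_n\max_T\rho(T)<1$.*

## 7. Conclusions and comments

The heuristics of [6] owe their independence of the norm to central symmetry. For uniform distributions on planar convex bodies this hypothesis is necessary. For general planar inputs, the asymptotic worst-case cost of not knowing the norm is exactly one sixth of the optimum, and a partitioning heuristic still comes arbitrarily close to the best possible guarantee in linear time. The constants in its running time are very large, and we make no practical claim for it.

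If randomization is allowed, the planar matching result needs no error term. For even $n$, the proof of Lemma 3.2 uses only perfect matchings, so the minimax argument can be carried out over their convex hull. Every even planar list therefore has a random matching whose expected length is at least $5/6$ of the maximum in each norm. A triangle and its centroid show that this is sharp already for $n=4$.

We have not determined $c_d$ for even $d\ge4$. The first open case is $5/8\le c_4\le2/3$, and the planar result shows that the formula for odd dimensions need not extend to even ones.
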